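# An Elementary Proof of Asymptotic Normality for Rank-$r$ Interaction Regression with More Than $2r$ Loci

Claude

*Autonomous unpublished manuscript*

**Summary.** Hung et al. (2016) screen gene–gene interactions among $p$ loci by fitting a rank-$r$ interaction matrix with a ridge penalty on its unidentified factors. Their main theorem states that the fitted coefficients are asymptotically normal under a local regularity condition when the penalty is $o(\sqrt n)$. We give a short proof in which two exact identities replace the asymptotic theory of over-parameterized models. It needs no identifiable reparameterization, implicit function theorem, or general theorem on M-estimators. The limit law and the range of penalties are those of the original theorem. Two hypotheses are made precise: "$r\ll p$" is taken to mean $p>2r$, and the neighborhood in the regularity condition, which we take from the authors' preprint, can be chosen arbitrarily small. Counterexamples show that neither requirement can simply be dropped.

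**Key words:** Asymptotic normality; Gene–gene interactions; Low-rank model; Midpoint identity; Over-parameterization; Ridge penalty.

## 1. Introduction

Low-rank models make it possible to fit all pairwise gene–gene interactions jointly with a moderate sample size. For a response $Y$ and genotypes $g=(g_1,\ldots,g_p)^T$, Hung et al. (2016) consider the model

$$E(Y\mid g)=\gamma+\xi^Tg+\sum_{j<k}\eta_{jk}g_jg_k,\qquad \eta=AUA^T, \tag{1}$$

where $A$ is $p\times r$, $U$ is diagonal, and $r\ll p$. Their screening statistics rest on their Theorem 1, the asymptotic normality of a ridge-penalized estimate of the regression coefficients. The factors $(A,U)$ are not identified, so the usual Taylor expansion around the true parameter is not available.

The standard remedy is geometric, and goes back to the tangent approximation of Chernoff (1954); see also Geyer (1994). Shapiro (1986) developed a theory of over-parameterized models whose Jacobian has locally constant rank. This is the framework of the preprint version of the theorem (Hung et al., 2013) and of its analogue for matrix covariates (Hung and Jou, 2016). Bura et al. (2017) pass to a one-to-one local parameterization and apply a general M-estimation theorem there. Bastani (2024) treats a related problem on a Riemannian quotient manifold.

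These approaches cover many loss functions, but they have two costs for model (1). (i) Local geometry must be constructed before a limit theorem can be invoked. (ii) The penalty needs a separate argument. A penalty of order $o(\sqrt n)$ need not be negligible in the log-likelihood, and it can draw the fitted factors away from the point at which regularity was assumed.

To avoid (i), we use the fact that a chord of a parabola is parallel to the tangent at its midpoint. For a common $U$,

$$AUA^T-A_0UA_0^T=\bar AU(A-A_0)^T+(A-A_0)U\bar A^T,\qquad \bar A=\tfrac12(A+A_0).$$

The estimation error therefore lies *exactly* in the column space of a Jacobian evaluated near the truth. To avoid (ii), we multiply the score equation for $A$ by $\widehat A^T$. Apart from a vanishing term, the resulting equation involves the factors only through their product $\widehat\eta$, so their convergence is never needed. The aim of this note is to prove the theorem from these two observations, for $p>2r$ and under conditions (C1)–(C3) below. The only limit theorems used are the law of large numbers, the central limit theorem, and Slutsky's lemma.

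Several ingredients are classical. The midpoint identity is the matrix form of $a^2-b^2=(a+b)(a-b)$, and is known as averaging in rigidity theory (e.g., Connelly and Whiteley, 2010). Recovering the diagonal of a low-rank matrix from its off-diagonal minors is the identification argument of Anderson and Rubin (1956), and the accompanying dimension count is familiar in factor analysis (Shapiro, 1985). Solving linearized score and constraint equations together goes back to Aitchison and Silvey (1958). Our contribution is to combine them into a direct proof that includes the penalty. None of these works is needed to check it.

We follow the notation of Hung et al. (2016), writing $\lambda$ for their $\lambda_l$. The vector $\mathrm{vecp}(M)$ lists the entries below the diagonal of a symmetric matrix $M$. For any matrix, $\mathrm{vec}(M)$ lists all entries by column, $\mathrm{span}(M)$ is the column space, $M^+$ is the Moore–Penrose inverse, and $M_{I,K}$ is the submatrix with rows $I$ and columns $K$. All norms are Euclidean, and $p$ and $r$ are fixed.

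Section 2 states the theorem and Section 3 proves it, using two deterministic lemmas established in the Appendix. Section 4 examines the hypotheses, and Section 5 is a brief discussion.

## 2. The Low-Rank Model and Its Limit Theorem

### 2.1. *Model and Estimator*

Let $A_1,\ldots,A_r$ be the columns of $A$, let $U=\mathrm{diag}(u_1,\ldots,u_r)$, and collect $(\gamma,\xi,A,u)$ in a vector $\theta$. Define

$$\eta(\theta)=\sum_{j=1}^r u_jA_jA_j^T,\qquad \beta(\theta)=\big[\gamma,\ \xi^T,\ \mathrm{vecp}\{\eta(\theta)\}^T\big]^T,\qquad \Delta(\theta)=\frac{\partial\beta(\theta)}{\partial\theta}.$$

The data are $n$ independent copies $(Y_i,g_i)$ of $(Y,g)$. If $X$ has rows $\{1,g_i^T,\mathrm{vecp}(g_ig_i^T)^T\}$, then model (1) reads $\mathbf Y=X\beta_0+\varepsilon$. We assume $E(\varepsilon_i\mid g_i)=0$ and $E(\varepsilon_i^2\mid g_i)=\sigma^2\in(0,\infty)$, which includes the normal errors of the original paper.

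The parameter space $\Theta$ is bounded and open. The estimator is $\widehat\beta=\beta(\widehat\theta)$, where $\widehat\theta$ maximizes

$$\ell_\lambda(\theta)=-\tfrac12\|\mathbf Y-X\beta(\theta)\|^2-\tfrac{\lambda}{2}\|\theta\|^2,\qquad \lambda\ge0, \tag{2}$$

over $\Theta$. As this definition presupposes, a measurable maximizer is taken to exist with probability tending to one. It need not be unique.

### 2.2. *Conditions and Asymptotic Normality*

The published article places its conditions and proof in a Web Appendix, which was not available to us. We therefore take the conditions from Section 2.3 of Hung et al. (2013), and our comparisons are with the approaches described in Section 1. Put $V_n=X^TX/n$.

**(C1)** $\beta_0=\beta(\theta_0)$ for some $\theta_0\in\Theta$.

**(C2)** (a) The rank of $\Delta(\theta)$ is constant near $\theta_0$. (b) There are arbitrarily small neighborhoods $\mathcal U$ of $\theta_0$ such that $\beta(\Theta)\cap\mathcal V=\beta(\mathcal U)$ for some neighborhood $\mathcal V$ of $\beta_0$.

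**(C3)** $V_0=E(V_n)$ is finite and positive definite.

Let $A_0,U_0,\eta_0,\Delta_0$ denote the values at $\theta_0$, and set

$$G=\Delta_0(\Delta_0^TV_0\Delta_0)^+\Delta_0^T.$$

**THEOREM 1.** *Assume model (1) with $p>2r$, conditions (C1)–(C3), and $\lambda=o(\sqrt n)$. Then, as $n\to\infty$,*

$$\sqrt n(\widehat\beta-\beta_0)=G\,\frac{X^T\varepsilon}{\sqrt n}+o_p(1)\ \xrightarrow{d}\ N(0,\Sigma_0),\qquad \Sigma_0=\sigma^2G.$$

**REMARK 1.** *The statement makes two points of the original explicit. The inequality $p>2r$ quantifies the standing assumption $r\ll p$. The words "arbitrarily small" in (C2b) are ours; without them that condition is always satisfied by $\mathcal U=\Theta$. Section 4 shows that the statement becomes false if either is deleted. It also shows that, when $p>2r$, (C2) holds automatically for almost every $\theta_0$.*

## 3. A Two-Stage Proof of Theorem 1

We use two facts about the map $\beta$, proved in Appendices A and B. Both assume (C1)–(C2), and their limits are taken along arbitrary sequences $\theta\in\Theta$. Let $H_0$ be the orthogonal projection onto $\mathrm{span}(\Delta_0)$.

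**LEMMA 1.** *As $\beta(\theta)\to\beta_0$, we have $(I-H_0)\{\beta(\theta)-\beta_0\}=o(\|\beta(\theta)-\beta_0\|)$.*

**LEMMA 2.** *Let $p>2r$. Then (a) $\eta(\theta)\to\eta_0$ as $\beta(\theta)\to\beta_0$, and (b) $\mathrm{rank}(\eta_0)=r$.*

Define the scaled error, noise, and residual score by

$$h=\sqrt n(\widehat\beta-\beta_0),\qquad z=\frac{X^T\varepsilon}{\sqrt n},\qquad w=\frac{X^T(\mathbf Y-X\widehat\beta)}{\sqrt n}=z-V_nh.$$

By (C3), $V_n\xrightarrow{p}V_0$ and $z\xrightarrow{d}N(0,\sigma^2V_0)$. The proof establishes two approximate linear equations for $h$ and then solves them.

> **(S1) Model equation:** $(I-H_0)h=o_p(1+\|h\|)$.
>
> **(S2) Score equation:** $\Delta_0^T(z-V_nh)=o_p(1+\|h\|)$.

*Stage (S1).* Expanding $\ell_\lambda(\widehat\theta)\ge\ell_\lambda(\theta_0)$ gives

$$h^TV_nh+\lambda\|\widehat\theta\|^2\le 2z^Th+\lambda\|\theta_0\|^2. \tag{3}$$

Hence $\|h\|=O_p(1+\sqrt\lambda)=o_p(\sqrt n)$, that is, $\widehat\beta\xrightarrow{p}\beta_0$. Lemma 1 now gives (S1).

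*Stage (S2).* Write $w=\{w_1^T,\mathrm{vecp}(W)^T\}^T$, where $w_1\in\mathbb R^{p+1}$ and $W$ is symmetric with zero diagonal. Then $w^T\beta(\theta)=(\gamma,\xi^T)w_1+\frac12\sum_ju_jA_j^TWA_j$, whose gradient in $\theta$ is

$$\Delta(\theta)^Tw=\big\{w_1^T,\ \mathrm{vec}(WAU)^T,\ \tfrac12A_1^TWA_1,\ldots,\tfrac12A_r^TWA_r\big\}^T. \tag{4}$$

Since $\Theta$ is open, $\widehat\theta$ is a stationary point of (2). Thus $\Delta(\widehat\theta)^Tw=\kappa\widehat\theta$, where $\kappa=\lambda/\sqrt n\to0$. In particular, $W\widehat A\widehat U=\kappa\widehat A$. Multiply this on the right by $\widehat A^T$ and write $\widehat\eta=\eta(\widehat\theta)$. Since $\Theta$ is bounded, we obtain

$$w_1=o_p(1),\qquad W\widehat\eta=\kappa\widehat A\widehat A^T=o_p(1). \tag{5}$$

By Lemma 2(b), $\mathrm{span}(\eta_0)=\mathrm{span}(A_0)$, so $A_0=\eta_0R$ for a fixed matrix $R$. By (5) and Lemma 2(a),

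$$WA_0=W\widehat\eta R+W(\eta_0-\widehat\eta)R=o_p(1+\|w\|).$$

Substitute this into (4) at $\theta_0$. As $\|w\|=O_p(1+\|h\|)$, (S2) follows.

*Solving the equations.* The identity $M(M^TM)^+M^TM=M$, with $M=V_0^{1/2}\Delta_0$, gives $GV_0\Delta_0=\Delta_0$. Therefore $(I-GV_0)H_0=0$ and $GV_0G=G$. The first of these yields

$$h-Gz=(I-GV_0)(I-H_0)h+G(V_0-V_n)h-Gw.$$

The three terms on the right are $o_p(1+\|h\|)$ by (S1), (C3), and (S2), respectively. With probability tending to one, $\|h\|\le\|Gz\|+\frac12(1+\|h\|)$, so $h=O_p(1)$. Consequently $h=Gz+o_p(1)$, and its limit is normal with mean zero and covariance $\sigma^2GV_0G=\sigma^2G$. $\square$

**REMARK 2.** *The inequality $p>2r$ was used only in Stage (S2). The conclusion holds for every $p$ and $r$ if, in its place, either $\widehat\theta\xrightarrow{p}\theta_0$ or $\lambda\to0$.*

In the first case, (S2) follows from $\Delta_0^Tw=\kappa\widehat\theta+\{\Delta_0-\Delta(\widehat\theta)\}^Tw$.

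In the second case, (3) and (S1) give $h=O_p(1)$ and $h=H_0h+o_p(1)$. Put $q(t)=t^TV_0t-2z^Tt$. Comparing (2) at $\widehat\theta$ and at $\theta_0+n^{-1/2}\Delta_0^+Gz$ gives $q(H_0h)\le q(Gz)+o_p(1)$. For $t\in\mathrm{span}(\Delta_0)$ we have $q(t)-q(Gz)=(t-Gz)^TV_0(t-Gz)$. Hence $h=Gz+o_p(1)$ again.

## 4. The Role of the Conditions

This section is not needed for the proof. In both examples, the design is any one satisfying (C3), $\lambda=n^{2/5}$, and $\Theta$ is an open ball centered at the origin and containing $\theta_0$. The estimator then exists with probability tending to one. Indeed, a maximizer over the closed ball satisfies (3), so that

$$\|\widehat\theta\|^2\le\|\theta_0\|^2+z^TV_n^{-1}z/\lambda=\|\theta_0\|^2+o_p(1).$$

### 4.1. *A Counterexample with $p=2r$*

Let $p=2$ and $r=1$, so that the only interaction coefficient is $ua_1a_2$, where $A=(a_1,a_2)^T$. Take $\theta_0$ with $\gamma=0$, $\xi=0$, and $(a_1,a_2,u)=(1,0,1)$. Then $\beta_0=0$ and $\Delta_0$ has full row rank. Thus (C2a) holds, and $\Sigma_0=\sigma^2V_0^{-1}$ is positive definite. Condition (C2b) also holds, because $\beta(\theta)=(\gamma,\xi^T,a_2)^T$ when $a_1=u=1$.

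Since $\beta(0)=\beta_0$, inequality (3) remains true with $\theta_0$ replaced by $0$. It gives $\|\widehat\theta\|^2=O_p(n^{-2/5})$, and hence

$$\sqrt n\,|\widehat u\,\widehat a_1\widehat a_2|\le\sqrt n\,\|\widehat\theta\|^3=O_p(n^{-1/10}).$$

The limit is therefore not $N(0,\Sigma_0)$.

The mechanism is known. A ridge penalty on three factors is a bridge penalty of exponent $2/3$ on their product (Hoff, 2017), and bridge penalties with exponent below one affect the limit at rates smaller than $\sqrt n$ (Knight and Fu, 2000). The example concerns the published parameterization, in which $u$ is free and penalized.

### 4.2. *A Counterexample without Small Neighborhoods*

Let $r=3$ and $p\ge7$. That six variables can admit two three-factor solutions was observed by Wilson and Worcester (1939). A convenient indefinite analogue comes from the classical conference matrix

$$C=\begin{bmatrix}0&1&1&1&1&1\\1&0&1&-1&-1&1\\1&1&0&1&-1&-1\\1&-1&1&0&1&-1\\1&-1&-1&1&0&1\\1&1&-1&-1&1&0\end{bmatrix},\qquad C^2=5I_6.$$

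Let $\eta_\pm$ be $C\pm\sqrt5I_6$, padded with zeros to size $p\times p$. These two matrices have rank three, orthogonal column spaces, and the same off-diagonal entries. Choose $\theta_\pm$ with $\gamma=0$, $\xi=0$, and $\eta(\theta_\pm)=\eta_\pm$, and let $\Theta$ contain both. They represent the same $\beta_0$.

Both points satisfy (C2a). To see this, let $\mathcal T(\theta)$ be the range of the derivative of $\eta$, and let $Q$ be the orthogonal projection onto the null space of $\eta_\pm$. Every $D\in\mathcal T(\theta_\pm)$ satisfies $QDQ=0$. If $D$ is diagonal, this implies $\sum_kQ_{jk}^2D_{kk}=0$ for all $j$. The matrix $(Q_{jk}^2)$ is block diagonal with blocks $(4I_6+\mathbf 1\mathbf 1^T)/20$ and $I_{p-6}$, so $D=0$. Thus vecp is injective on $\mathcal T(\theta_\pm)$. By (8) in Appendix B, $\Delta(\theta_\pm)$ then has the largest possible rank, which persists nearby.

The column spaces of $\Delta(\theta_+)$ and $\Delta(\theta_-)$ differ, because the vectors $(D_{17},\ldots,D_{67})^T$ with $D\in\mathcal T(\theta_\pm)$ form $\mathrm{span}(C\pm\sqrt5I_6)$. Since $\mathrm{span}(G)=\mathrm{span}(\Delta_0)$, the two points give different matrices $\Sigma_0$. If $\mathcal U=\Theta$ were sufficient in (C2b), the theorem would assign two different limits to one estimator.

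### 4.3. *Condition (C2) at Generic Points*

Let $p>2r$, and let $\theta_0$ be generic in the sense of Appendix B. This excludes only a closed set of Lebesgue measure zero. That appendix shows, without using (C2), that the rank of $\Delta$ is constant on the open set of generic points. Hence (C2a) holds.

For (C2b), suppose that $\beta(\theta)\to\beta_0$. Formula (7) gives $\eta=\eta(\theta)\to\eta_0$. Put $R=A_0(A_0^TA_0)^{-1}U_0^{-1}$, so that $\eta R\to A_0$ and $R^T\eta R\to U_0^{-1}$. As $\mathrm{rank}(\eta)\le r$, eventually

$$\eta=\eta R\,(R^T\eta R)^{-1}R^T\eta.$$

Gaussian elimination writes the middle factor as $LU'L^T$, with $L\to I_r$ and diagonal $U'\to U_0$. The factors $(\eta RL,U')$ represent $\eta$ and converge to $(A_0,U_0)$. The image of every neighborhood of $\theta_0$ in $\Theta$ is thus a neighborhood of $\beta_0$ in $\beta(\Theta)$, which is (C2b).

## 5. Discussion

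The argument works with the coefficient error throughout, and obtains the $\sqrt n$ rate and the limit law from the same pair of linear equations. It uses only two properties of $\widehat\theta$, namely stationarity and $\ell_\lambda(\widehat\theta)\ge\ell_\lambda(\theta_0)$. Theorem 1 therefore applies to any stationary point in $\Theta$ with the latter property. The proof is also unchanged for a data-dependent penalty satisfying $\lambda=o_p(\sqrt n)$.

We do not claim that $p>2r$ is the exact threshold for every $r$. For $p\le2r$, Remark 2 gives two sufficient conditions, and Section 4.1 shows that (C1)–(C3) with $\lambda=o(\sqrt n)$ do not suffice in general.

## Appendix

Both proofs use (C2b) through the following immediate consequence, for sequences $\theta\in\Theta$:

$$\text{if }\beta(\theta)\to\beta_0,\text{ then }\beta(\theta)=\beta(\theta')\text{ for some sequence }\theta'\to\theta_0. \tag{6}$$

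### A. *Proof of Lemma 1*

Take $\theta'$ from (6). For each $j$ with $u_{0j}\ne0$, we have $u_j'/u_{0j}\to1$, and we replace $(A_j',u_j')$ by $\{(u_j'/u_{0j})^{1/2}A_j',\,u_{0j}\}$. This does not change $\beta(\theta')$. Next, obtain $\theta''$ from $\theta_0$ by replacing $A_{0j}$ with $A_j'$ for each $j$ with $u_{0j}=0$. Then $\beta(\theta'')=\beta_0$, and both $\theta'$ and $\theta''$ tend to $\theta_0$.

On the segment from $\theta''$ to $\theta'$, each term $u_jA_jA_j^T$ has either $u_j$ or $A_j$ constant. So $\beta$ has degree at most two along the segment, and

$$\beta(\theta)-\beta_0=\Delta(\bar\theta)(\theta'-\theta''),\qquad \bar\theta=\tfrac12(\theta'+\theta'')\to\theta_0.$$

If $\bar H$ is the orthogonal projection onto $\mathrm{span}\{\Delta(\bar\theta)\}$, it follows that

$$(I-H_0)\{\beta(\theta)-\beta_0\}=(\bar H-H_0)\{\beta(\theta)-\beta_0\}.$$

Choose columns of $\Delta_0$ that form a basis of its span. The same columns of $\Delta(\bar\theta)$, say $B$, are eventually independent, and they span its column space by (C2a). Hence $\bar H=B(B^TB)^{-1}B^T\to H_0$. $\square$

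### B. *Proof of Lemma 2*

Since $p>2r$, we can fix, for each $j$, disjoint sets $I_j,K_j\subset\{1,\ldots,p\}\setminus\{j\}$ of size $r$. Call $\theta$ *generic* if all the blocks $\eta(\theta)_{I_j,K_j}$ are invertible. Their determinants are nonzero polynomials in $\theta$, so generic points form an open dense set of full measure. The blocks contain no diagonal entries, so genericity depends only on $\beta(\theta)$.

At a generic point, the vanishing of the minor of $\eta$ with rows $I_j\cup\{j\}$ and columns $K_j\cup\{j\}$ gives

$$\eta_{jj}=\eta_{j,K_j}(\eta_{I_j,K_j})^{-1}\eta_{I_j,j}. \tag{7}$$

Thus, on the generic set, $\eta$ is a smooth function of $\mathrm{vecp}(\eta)$.

(a) Let $\beta(\theta)\to\beta_0$. Since $\Theta$ is open, perturbations tending to zero make each $\theta$ generic and keep it in $\Theta$. Since $\Theta$ is bounded, they change $\beta(\theta)$ and $\eta(\theta)$ by $o(1)$. We may therefore assume that each $\theta$ is generic. With $\theta'$ from (6), formula (7) gives $\eta(\theta)=\eta(\theta')\to\eta_0$.

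(b) For a matrix $M$ with $p$ rows and rank $s$, let $\mathcal S(M)$ be the space of all matrices $MB^T+BM^T$. In an orthonormal basis whose first $s$ vectors span $\mathrm{span}(M)$, these are the symmetric matrices whose last $(p-s)\times(p-s)$ block is zero. Its dimension is therefore $k_s=ps-s(s-1)/2$. The derivative of $\eta$ at $\theta$ has range

$$\mathcal T(\theta)=\mathcal S(AU)+\mathrm{span}\{A_1A_1^T,\ldots,A_rA_r^T\}\subseteq\mathcal S(A). \tag{8}$$

At a generic point $\mathrm{rank}(AU)=r$, so $\dim\mathcal T(\theta)=k_r$. Differentiating (7) shows that vecp is injective on $\mathcal T(\theta)$, and hence $\mathrm{rank}\{\Delta(\theta)\}=1+p+k_r$. By density and (C2a), $\Delta_0$ has this rank too. Therefore $\dim\mathcal T(\theta_0)\ge k_r$.

Suppose that some column of $A_0U_0$, say the $j$th, is a linear combination of the others. Let $M$ be $A_0$ with its $j$th column deleted. By (8), $\mathcal T(\theta_0)\subseteq\mathcal S(M)+\mathrm{span}\{A_{0j}A_{0j}^T\}$. This space has dimension at most $k_{r-1}+1=k_r-(p-r)<k_r$, a contradiction. So $A_0$ has full column rank and $U_0$ is invertible, which gives $\mathrm{rank}(\eta_0)=r$. $\square$
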